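# Gaussian Representation in Total Variation for Nonparametric Censored Regression Quantiles and Its Smoothness Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask when a randomly censored sample can be converted, with vanishing error in total variation, into Gaussian white noise of level $O(n^{-1/2})$ whose drift is the conditional quantile function. The design, the error law and the censoring law are all unknown. The quantile function has Hölder smoothness $s$ in $p$ covariates, and the censoring hazard has smoothness $\beta$ in the covariates. The response density has smoothness $\gamma$ in the response and needs none in the covariates. Under conditionally independent censoring and standard positivity conditions, the conversion is possible, uniformly over the model, if $\beta>p/2$ and

$$
s>p\,\max\Big\{\frac1{2\gamma},\ \frac{1+2\gamma+\sqrt{1+4\gamma+36\gamma^2}}{16\gamma}\Big\}.
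$$

On sufficiently large Hölder balls it is impossible if either inequality is strictly reversed. For Lipschitz densities the threshold is $(3+\sqrt{41})p/16$, although linear functionals remain root-$n$ estimable for all $s,\beta>p/2$. We apply the result to average derivatives with known weights and to additive models.

*Key words:* Bahadur representation; Censored data; Gaussian white noise; Le Cam deficiency; Quantile regression.

## 1 Introduction

Conditional quantiles are a natural summary of a censored response, because they can be identified when the mean cannot (Powell, 1984; Dabrowska, 1992). Inference about them usually starts from a Bahadur representation. Chaudhuri (1991) obtained a pointwise one for local polynomial estimators, and Kong, Linton and Xia (2010) and Guerre and Sabbah (2012) obtained uniform ones. Belloni et al (2019) gave Gaussian couplings for series estimators. Our starting point is Kong, Linton and Xia (2011), who let the censoring depend on the covariates in an unknown way. Their aim was a single expansion from which the theory of many derived procedures could be read off.

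What limits this programme is the remainder. With $p$ covariates and bandwidth $h$ it has order $(\log n/nh^p)^{3/4}$, and each application must absorb it. For the average derivative, both Chaudhuri, Doksum and Samarov (1997) and Kong, Linton and Xia (2011) require smoothness above $3+3p/2$. Mammen, Van Keilegom and Yu (2019) explain why a direct use of the expansion is also too restrictive for testing.

We study the strongest form that such a representation can take: with probability tending to one, the leading term is exactly Gaussian and there is no remainder. That is, we seek statistics $Z_n$ and $\hat\sigma_n$ such that

$$
dZ_n(x)=Q(x)\,dx+n^{-1/2}\hat\sigma_n(x)\,d\mathbb B(x), \tag{1}
$$

where $Q$ is the quantile function and $\mathbb B$ is a Brownian sheet independent of $\hat\sigma_n$. Any estimator, test or confidence set for the white noise model can then be applied to $Z_n$, and its error probabilities carry over.

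The closest results belong to the theory of asymptotic equivalence. Gaussian regression is equivalent to white noise above smoothness $p/2$ (Brown and Low, 1996; Reiß, 2008). Grama and Nussbaum (2002) treat known non-Gaussian errors, Carter (2007) treats Gaussian errors with unknown variance, and Jirak, Meister and Rohde (2026) treat additive regression. Nearest to our problem, Cai and Zhou (2009) convert median regression into Gaussian regression by taking medians over bins. They assume a univariate equispaced design, no censoring, i.i.d. errors with an unknown symmetric law, and smoothness above $3/4$.

We allow an unknown multivariate design, asymmetric errors whose law may vary with the covariates without any continuity, and covariate-dependent censoring. For the Hölder model of Section 3 we determine when (1) can be achieved, apart from the boundary cases. If the error density is Lipschitz in the response and the censoring hazard has smoothness above $p/2$, the critical smoothness of $Q$ is

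$$
\frac{3+\sqrt{41}}{16}\,p\approx0.588\,p .
$$

Between $p/2$ and this value, every $L^2$-bounded linear functional of $Q$ can be estimated at rate $n^{-1/2}$. Yet no procedure achieves (1) with bounded $\hat\sigma_n$, even with a uniform design and no censoring.

Several ingredients are borrowed. Our weights combine Efron's (1967) redistribution of mass with Aalen's (1980) least squares fit of a hazard. Unbiased estimation of a truncated series for an inverse matrix is familiar from higher order influence functions (Robins et al, 2008). Two of our three lower bounds adapt the correlated perturbations of Robins et al (2009) and the moment matching of Lepski, Nemirovski and Spokoiny (1999). The third, which produces the threshold above, shows that linear and quadratic statistics of $Z_n$ cannot both have the right distribution. Recent work on unknown rough designs in other problems includes Aronow and Lopatto (2026) and Hou and Li (2026).

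## 2 The model and estimation method

We observe $n$ independent copies of $(X,Y,d)$, where $X\in[0,1]^p$ and

$$
Y=\min(Y^*,C),\qquad d=I\{Y^*\le C\},\qquad P\{Y^*\le Q(X)\mid X\}=\tau .
$$

The variables $Y^*$ and $C$ are nonnegative, $\tau\in(0,1)$ is fixed, and time is scaled so that the horizon is 1.

Let $\mathbb W_n(Q,\sigma)$ be the law of $dZ=Q\,dx+n^{-1/2}\sigma\,d\mathbb B$. For possibly randomized statistics $(\hat\sigma_n,Z_n)$, put

$$
\Delta_n(P)=E_P\,\mathrm{TV}\big\{\mathcal L(Z_n\mid\hat\sigma_n),\ \mathbb W_n(Q,\hat\sigma_n)\big\},
$$

where TV is the largest difference between the probabilities of an event. By maximal coupling, (1) holds on an enlarged probability space with probability $1-\Delta_n(P)$.

A *batch of size* $n_0$ is a Poisson number, with mean $n_0$, of observations. Independent batches of total size at most $n-n^{2/3}$ can be drawn from the sample, except on an event of exponentially small probability, which we ignore. The construction has four parts. Its tuning constants are given in Section 3.

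*Weights.* Divide $[0,1]^p$ into dyadic cubes of side $\ell$, called cells, and put $m_0=n_0\ell^p$. Within one cell and one batch, let $R(t)=\{i:Y_i\ge t\}$. Let $\Pi=\Pi(t)$ be the orthogonal projection of $\mathbb R^{R(t)}$ onto the values at the $X_i$ of polynomials of degree less than $\beta$. Call $t\le1$ *regular* if the cell holds at most $L_0m_0$ observations and $\max_i\Pi_{ii}(t)\le L_0/m_0$, where $L_0$ is a large constant.

All weights start at 1. When individual $j$ is censored at a regular time $t$, we update

$$
W_i\ \leftarrow\ W_i\Big(1+\frac{\Pi_{ij}}{1-\Pi_{ii}}\Big),\qquad i\in R(t)\setminus\{j\}.
$$

With the final weights, and for $\phi(x,t)$ vanishing when $t>1$, set

$$
\hat\mu(\phi)=n_0^{-1}\sum_i d_iW_i\,\phi(X_i,Y_i).
$$

*Local scores.* For a dyadic cube $A$, let $z_A$ be a basis of the polynomials of degree less than $s$, orthonormal for the uniform law on $A$, and set to zero outside $A$. For a function $g$ write $g_A=|A|^{-1}\int z_Ag$. Define

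$$
\hat a_A(g)=\frac1{n_0|A|}\sum_i z_A(X_i)\big[\tau-d_iW_iI\{Y_i\le g(X_i)\wedge1\}\big].
$$

On each cube $A$ of side $h_0$, the pilot estimator is $\bar Q=z_A^\top\theta$. Here $\theta$ minimizes $|\hat a_A(z_A^\top\theta)|$ over the vectors with coordinates in $n^{-1}\mathbb Z$ and $|\theta|\le2$. In later batches we compute $\hat a_A=\hat a_A(\bar Q)$ and

$$
\hat M_{A,u}=\frac1{|A|u}\,\hat\mu\Big(z_A(x)z_A(x)^\top K\Big(\frac{t-\bar Q(x)}u\Big)\Big).
$$

From independent versions $\bar M,\hat M^{(1)},\dots,\hat M^{(J)}$ of this matrix, form

$$
\hat N_{A,u}=\sum_{j=0}^J\ \prod_{i=1}^j\big(\mathbf I-\bar M^{-1}\hat M^{(i)}\big)\,\bar M^{-1}.
$$

*Correction at two resolutions.* On each coarse cube $B$, of side $h_1$, let $V=z_B^\top V_B$, where $V_B$ is a truncated version of $\hat N_{B,b'}\hat a_B$. On each fine cube $A$, of side $h_2$, use fresh batches to compute

$$
T_A=V_A+\hat N_{A,b}\big(\hat a_A-\hat M_{A,b'}V_A\big). \tag{2}
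$$

The bandwidth $b'$ is much smaller than $b$, and $\hat M_{A,b'}$ is not consistent. It can still be used because it is nearly unbiased and multiplies the small vector $V_A$.

*Passage to a Gaussian vector.* We compute (2) repeatedly with the same $V$ and average the results. We then add noise whose cumulants cancel those of the average (Lemma 6.1). Together with $\bar Q_A$, the outcome gives the coefficients of $Z_n$ on $A$.

## 3 Notations and Assumptions

A function belongs to $H_r(L)$ if its derivatives of order at most $\lceil r\rceil-1$ are bounded by $L$, and those of the top order are Hölder with exponent $r-\lceil r\rceil+1$ and constant $L$.

Let $f$ be the density of $X$. Let $f_0(\cdot|x)$, $F_0(\cdot|x)$ and $S=1-F_0$ be the conditional density, distribution function and survival function of $Y^*$. Let $G(\cdot|x)$ be the conditional survival function of $C$. The class $\mathcal P=\mathcal P(s,\gamma,\beta,L)$, with $s,\gamma,\beta>0$, consists of the laws satisfying [A1]–[A4].

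[A1] $L^{-1}\le f\le L$.

[A2] $Q\in H_s(L)$ and $L^{-1}\le Q\le1-L^{-1}$.

[A3] For every $x$, $f_0(\cdot|x)\in H_\gamma(L)$ on $[0,1]$, $f_0(Q(x)|x)\ge L^{-1}$ and $S(1|x)\ge L^{-1}$.

[A4] $C$ and $Y^*$ are independent given $X$. For $t\le1$, $G(t|x)=\exp\{-\int_0^t\lambda(u|x)du\}$ with $\lambda(t|\cdot)\in H_\beta(L)$.

One more condition is used only to identify the limit of $\hat\sigma_n$.

[A5] $f$ is continuous, and $f_0$ is jointly continuous on $[0,1]\times[0,1]^p$.

Define

$$
v(x)=(1-\tau)^2\int_0^{Q(x)}\frac{f_0(t|x)\,dt}{S^2(t|x)G(t|x)},\qquad
\sigma_P^2(x)=\frac{v(x)}{f(x)f_0^2(Q(x)|x)} .
$$

The kernel $K$ is bounded and supported in $[-1,1]$, with $\int K=1$ and $\int t^jK=0$ for $1\le j<\gamma$. For a sufficiently small $\eta>0$, the sides are powers of 2 with

$$
h_0\asymp n^{-\frac1{2s+p}},\qquad h_1\asymp n^{-\frac2{4s+p}},\qquad h_2\asymp n^{-\frac{1/2+\eta}s},\qquad \ell\asymp n^{-\frac{1-3\eta}p},
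$$

and the bandwidths are

$$
b=\frac{n^{6\eta}}{nh_2^p},\qquad b'=\frac{n^{6\eta}}{n(h_1h_2)^{p/2}} .
$$

A *packet* consists of one main batch of size $n_1=n^{1-\eta}$ and $J=\lceil1/\eta\rceil$ auxiliary batches of size $n^{1-2\eta}$. The auxiliary batches supply the $\hat M^{(i)}$, and the main batch supplies everything else. One packet is reserved for $\bar Q$ and one for the matrices $\bar M$.

We write $\alpha_n\ll\alpha_n'$ if $\alpha_n/\alpha'_n=O(n^{-c})$ for some $c>0$. When $s>p/2$ and $\eta$ is small, $\ell\ll h_2\ll h_1\ll h_0$ and $b'\ll b\ll1$. Lebesgue norms of functions are written $|\cdot|_q$. A random quantity is $O_*(\alpha_n)$ if its $L^q$ norm is $O(\alpha_n)$ for every finite $q$. *Overwhelming probability* means $1-O(n^{-R})$ for every $R$. Unless [A5] is invoked, all bounds are uniform over $\mathcal P$ and over cubes.

## 4 Gaussian representation and its threshold

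We begin with the weights.

**Lemma 4.1** *Let $\beta>p/2$, let $\eta$ be small, and let $n^{1-2\eta}\le n_0\le n$. For bounded $\phi$:*

(i) $E\hat\mu(\phi)=\iint\phi ff_0\,dx\,dt+O(\ell^\beta|\phi|_1)$.

(ii) $\mathrm{Var}\,\hat\mu(\phi)\lesssim|\phi|_2^2/n_0$, *and* $\hat\mu(\phi)-E\hat\mu(\phi)=O_*(n_0^{-1/2}|\phi|_2+n_0^{-1}|\phi|_\infty)$.

(iii) *Fix $P$ satisfying [A5], and let $g_n\to Q$ uniformly. For cubes $A$ of side $h$, with $h\to0$ and $h/\ell\to\infty$,*

$$
n_0|A|\,\mathrm{Cov}\{\hat a_A(g_n)\}=f(x)v(x)\mathbf I+o(1)\quad\text{uniformly in }A\text{ and }x\in A .
$$

Define

$$
s^*=p\,\max\Big\{\frac1{2\gamma},\ \frac{1+2\gamma+\sqrt{1+4\gamma+36\gamma^2}}{16\gamma}\Big\}.
$$

Then $s^*>p/2$, and $s>s^*$ is equivalent to

$$
2s\gamma>p\qquad\text{and}\qquad\gamma(2s-p)(4s+p)>sp. \tag{3}
$$

**Theorem 4.2** *Suppose $s>s^*$ and $\beta>p/2$. There are constants $c,\bar\sigma>0$ and randomized statistics $(\hat\sigma_n,Z_n)$, with $0<\hat\sigma_n\le\bar\sigma$, such that*

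$$
\sup_{P\in\mathcal P}\Delta_n(P)=O(n^{-c}).
$$

*For every $P\in\mathcal P$ satisfying [A5], $|\hat\sigma_n-\sigma_P|_\infty\to0$ in probability.*

**Remark** The function $v$ is the Kaplan–Meier variance. Formula (5) below writes it as

$$
v=\tau(1-\tau)+\int S\,\mathrm{Var}(\psi\mid Y^*>t,x)\,d(1/G),\qquad \psi=\tau-I\{Y^*\le Q\}.
$$

Replacing the conditional variance by the second moment gives $E\{\psi^2/G(Y^*|x)\mid x\}$, the variance under inverse weighting with known $G$. So $v$ is never larger. This addresses the loss of information discussed by Kong, Linton and Xia (2011, Section 6).

**Theorem 4.3** *Suppose $s<s^*$ or $\beta<p/2$, and let $L$ be sufficiently large. For every finite $\bar\sigma$ and all randomized statistics with $\hat\sigma_n\le\bar\sigma$,*

$$
\liminf_{n\to\infty}\ \sup_{P\in\mathcal P}\Delta_n(P)\ge\tfrac12 .
$$

*If $s<s^*$, this holds on the subclass with uniform design and no censoring. If also $\gamma=1$ and $p\ge6$, it holds when $f_0$ is further required to be jointly Lipschitz in $(t,x)$ with constant $L$.*

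The second term in $s^*$ is the larger one when $\gamma>(\sqrt7-1)/2$. The next result shows that this term does not come from a failure to estimate linear functionals.

**Proposition 4.4** *If $2s\min(\gamma,1)>p$ and $\beta>p/2$, there is an estimator $\hat Q$ such that $\int w(\hat Q-Q)=O_P(n^{-1/2})$, uniformly over $P\in\mathcal P$ and nonrandom $w$ with $|w|_2\le1$.*

**Remark** The second inequality in (3) has the following interpretation. A representation must resolve $Q$ on cubes of side $n^{-1/(2s)}$. Each holds about $m=n^{1-p/(2s)}$ observations, so features of the error density of width below $1/m$ cannot be learned there. Such features have height up to $m^{-\gamma}$, and they multiply any error in a coarser estimate of $Q$.

The bias of the coarser estimate then becomes a bias of $Z_n$, while its noise becomes a correlation between fine cubes. The two effects balance at the testing resolution $h_1$ of Ingster (1993). Both are negligible when $m^{-\gamma}h_1^s\ll n^{-1/2}$.

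## 5 Applications

Throughout this section the conditions of Theorem 4.2 hold. The statements below follow directly from (1).

### 5.1 The Average Derivative Estimator

Let $w\not\equiv0$ be a known $C^1$ weight vanishing on the boundary. Put $\vartheta=-\int Q\nabla w$, which equals $\int w\nabla Q$ when $s\ge1$. In a single-index model $\vartheta$ is proportional to the index vector. Define

$$
\hat\vartheta=-\int\nabla w\,dZ_n,\qquad \hat\Omega=\int\nabla w\nabla w^\top\hat\sigma_n^2 .
$$

The law of $\sqrt n\,\hat\Omega^{-1/2}(\hat\vartheta-\vartheta)$ is within $O(n^{-c})$ of $N(0,\mathbf I)$ in total variation, uniformly over $\mathcal P$. Under [A5], $\hat\Omega\to\int\nabla w\nabla w^\top\sigma_P^2$ in probability.

For $\gamma=1$, smoothness $s>0.588\,p$ is enough. The earlier condition $s>3+3p/2$ concerns an average with respect to the unknown design density, which we do not treat here.

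### 5.2 Additive Quantile Regression under Random Censoring

Suppose $Q(x)=c_0+\sum_jQ_j(x_j)$ with $\int_0^1Q_j=0$, and put $\phi_1=c_0+Q_1$. Let $\tilde K$ be a smooth kernel of order $s$ supported in $[-1,1]$, and let $\tilde K_h=h^{-1}\tilde K(\cdot/h)$. The marginal integration estimator is $\hat\phi_h(x_1)=\int\tilde K_h(x_1-y_1)\,dZ_n(y)$. With probability $1-O(n^{-c})$,

$$
\hat\phi_h(x_1)=(\tilde K_h*\phi_1)(x_1)+n^{-1/2}\int\tilde K_h(x_1-y_1)\hat\sigma_n(y)\,d\mathbb B(y)
$$

simultaneously for all $h$ and all $x_1\in[h,1-h]$.

The first term is $\phi_1(x_1)+O(h^s)$, so the univariate pointwise rate $n^{-s/(2s+1)}$ is attained. The second term has a known conditional law. Simulating its supremum gives a uniform band for $\tilde K_h*\phi_1$ with coverage error $O(n^{-c})$. Widening the band by the bias bound gives one for $\phi_1$.

## 6 Discussion

We have located the smoothness at which censored quantile regression can be reduced to Gaussian white noise. Since the classes are nested, up to the value of $L$, a statistic tuned just above the threshold serves all smoother classes. Adaptive white noise procedures therefore transfer as well, for bounded losses.

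The reduction goes in one direction only, because the sample also carries information about the nuisance functions. We have not settled the boundary cases $s=s^*$ and $\beta=p/2$. Nor have we determined how the thresholds change when $f_0$ is very smooth in the covariates. The construction uses heavy sample splitting and its exponent $c$ is small, so a practical version remains to be developed.

## Appendix

We use the following facts about a Poisson process $\mathcal N$ with intensity $\nu$; see Last and Penrose (2017) for background.

[F1] (Mecke formula) $E\sum_{o\in\mathcal N}g(o,\mathcal N)=\int Eg(o,\mathcal N+\delta_o)\,d\nu(o)$.

[F2] Poisson sums satisfy Bernstein's inequality. In particular, $\sum_{o\in\mathcal N}g(o)-\int g\,d\nu=O_*\{(\int g^2d\nu)^{1/2}+|g|_\infty\}$.

[F3] The likelihood ratios of intensities $\nu_1,\nu_2$ with respect to $\nu_0$ have inner product $\exp\int(\nu_1-\nu_0)(\nu_2-\nu_0)/\nu_0$. The squared Hellinger distance between the laws with intensities $\nu_1$ and $\nu_2$ is at most $\int(\sqrt{\nu_1}-\sqrt{\nu_2})^2$.

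**Proof of Lemma 4.1.**

*Step 1: regular times.* At a regular time, $|\Pi_{ij}|\le(\Pi_{ii}\Pi_{jj})^{1/2}\le L_0/m_0$ and $\sum_j|\Pi_{ij}|\le L_0^2$. A cell undergoes at most $L_0m_0$ updates, and $m_0\gtrsim n^\eta$. Hence all weights stay between two positive constants.

Let $\Omega$ be the event that every $t\le1$ is regular in every cell. In a polynomial basis orthonormal on the cell, the Gram matrix of $R(t)$ dominates that of $\{i:Y_i>1\}$. The latter has mean at least $cm_0\mathbf I$ by [A1], [A3] and [A4]. So [F2] gives $P(\Omega^c)\lesssim n\exp(-cn^\eta)$ if $L_0$ is large. The same bound holds after one observation is added to the batch.

*Step 2: a martingale.* Condition on all the pairs $(X_i,Y_i^*)$. The process $N_j(t)=I\{Y_j\le t,d_j=0\}$ has intensity $\lambda_j=\lambda(t|X_j)$ while $j\in R(t)$. Put $U_i=W_i(1-N_i)$.

At a regular time, a jump of $N_j$ changes $U_i$, for $i\in R(t)$, by

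$$
-W_i(\mathbf I-\Pi)_{ij}/(1-\Pi_{ii}).
$$

This includes the case $i=j$. The drift of $U_i$ is thus a bounded multiple of $\{(\mathbf I-\Pi)\lambda\}_i$. It is $O(\ell^\beta)$, because $\lambda(t|\cdot)$ is within $O(\ell^\beta)$ of a polynomial on the cell and the rows of $\Pi$ have bounded absolute sums. At other times the drift is $O(1)$.

With $\phi_i=\phi(X_i,Y_i^*)$, we obtain

$$
n_0\hat\mu(\phi)=\sum_i\phi_iU_i(1)=\sum_i\phi_i+\mathcal M+\mathcal D,\qquad|\mathcal D|\lesssim(\ell^\beta+I_{\Omega^c})\sum_i|\phi_i|, \tag{4}
$$

where $\mathcal M$ is the terminal value of a martingale started at zero. By [F1], $E|\mathcal D|\lesssim n_0\ell^\beta|\phi|_1$. This proves (i).

*Step 3: moments.* When $j$ is censored at a regular time, the martingale jumps by $-\{(\mathbf I-\Pi)y\}_j$, where $y_i=\phi_iW_i/(1-\Pi_{ii})$. This is $O(|\phi_j|+m_0^{-1}\sum|\phi_i|)$, with the sum taken over the cell. At other times the jump is $O(|\phi_j|)$. The quadratic variation is therefore $O(\Psi^2)$, where $\Psi^2=\sum_i\phi_i^2$.

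By Cauchy–Schwarz, $|\mathcal D|\lesssim(\ell^\beta+I_{\Omega^c})N^{1/2}\Psi$, where $N$ is the number of observations in the batch. The factor multiplying $\Psi$ is $O_*(n^{-\eta})$, since $\beta>p/2$ and $\eta$ is small. By [F1] we also have $E\mathcal D^2\lesssim n^{-2\eta}n_0|\phi|_2^2$.

Finally, $E\Psi^2\lesssim n_0|\phi|_2^2$ and $\Psi=O_*(n_0^{1/2}|\phi|_2+|\phi|_\infty)$. Part (ii) now follows from (4), [F2] and the Burkholder–Davis–Gundy inequality.

*Step 4: the variance.* Take a unit vector $e$, and put $z=e^\top z_A$ and $\phi=zI\{t\le g_n\wedge1\}$. Below, $f,Q,S,G,\lambda$ are evaluated at a fixed $x\in A$. By (4),

$$
n_0|A|\,e^\top\hat a_A(g_n)=\sum_i\{\tau z(X_i)-\phi_i\}-\mathcal M-\mathcal D .
$$

The sum has variance $n_0|A|\{f\tau(1-\tau)+o(1)\}$ and is uncorrelated with $\mathcal M$. The term $\mathcal D$ is negligible by Step 3. Up to $o(m_0)$, each cell contributes $\int_0^1\lambda\,E|(\mathbf I-\Pi)y|^2dt$ to $E\mathcal M^2$.

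On $\Omega$, for $i\in R(t)$, we have $\log W_i=\sum_{j\ne i}\int_0^{t-}\Pi_{ij}\,dN_j+O(1/m_0)$. The compensator of this sum is $-\log G(t)+o(1)$, and its martingale part has variance $O(1/m_0)$. Also, $z$ varies by $o(1)$ over a cell. At a cost of $o(m_0)$ we may therefore replace $y_i$ by $zG(t)^{-1}I\{Y_i^*\le g_n(X_i)\}$, with $z$ constant on the cell.

Given the covariates of the members of $R(t)$, these indicators are independent with means $\pi(t)+o(1)$, where $\pi=\{1-(1-\tau)/S\}_+$. The matrix $\Pi$ is a function of those covariates, has bounded rank, and fixes constants. Since $E\#R(t)=m_0\{fSG+o(1)\}$, summing over cells gives

$$
E\mathcal M^2=n_0|A|\Big\{f\int_0^1S\pi(1-\pi)\,d(1/G)+o(1)\Big\}.
$$

Now $S\pi(1-\pi)=(1-\tau)\pi$ and $\pi(0)=\tau$. Integration by parts yields

$$
\tau(1-\tau)+\int_0^1S\pi(1-\pi)\,d(1/G)=v, \tag{5}
$$

which proves (iii). ∎

**Lemma 6.1** *Fix a dimension and $c,R>0$. Let $T_1,\dots,T_k$ be i.i.d. vectors with mean $\theta$ and covariance $\Sigma$, with $T_1-\theta=O_*(1)$. Let $\Sigma_0\succeq0$ be a given matrix with $\|\Sigma-\Sigma_0\|\le k^{-c}$, and put $\epsilon=1/\log k$. There is a randomized function of $(T_1,\dots,T_k,\Sigma_0)$ whose law is within $O(k^{-R})$, in total variation, of*

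$$
N\big(\theta,\ k^{-1}(\|\Sigma_0\|+3\epsilon)\mathbf I\big).
$$

**Proof.** Fix a large integer $r$. Form $k_1=\lfloor\sqrt k\rfloor$ groups of $k_1$ observations. In each group reserve $r^2\lceil\sqrt{k_1}\rceil$ observations, leaving $k_2$. Let $\xi=k_2^{-1/2}\sum(T_i-\theta)$ be the normalized sum of the unreserved ones.

We want a vector $U$, independent of $\xi$, such that $\xi+\sqrt\epsilon\,U$ has the moments of $N(0,\Sigma_0+\epsilon\mathbf I)$ up to order $r$. This prescribes for $U$ the mean zero, the covariance $\mathbf I+(\Sigma_0-\Sigma)/\epsilon$, and the cumulants

$$
-\epsilon^{-|\alpha|/2}k_2^{1-|\alpha|/2}\,\mathrm{cum}_\alpha(T_1),\qquad3\le|\alpha|\le r .
$$

Let $m_\alpha$ be the corresponding formal moments. They are polynomials of degree at most $r$ in the prescribed cumulants. Let $m_\alpha^0$ be the standard normal moments.

Each cumulant of $T_1$ of order $2,\dots,r$ has an unbiased estimator that is a translation invariant polynomial in $r$ observations, namely its $k$-statistic (McCullagh, 1987). Average it over $\lceil\sqrt{k_1}\rceil$ disjoint $r$-tuples of reserved observations, and do this $r$ times independently. Using a different copy for each factor of a monomial, we get estimators $\hat m_\alpha$ with

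$$
E\hat m_\alpha=m_\alpha,\qquad\hat m_\alpha-m^0_\alpha=O_*(k^{-c'})\quad\text{for some }c'>0 .
$$

Let $\varphi$ be the standard normal density. Choose bounded functions $\psi_\alpha$ with $\int y^{\alpha'}\psi_\alpha\varphi=I\{\alpha=\alpha'\}$ for $0\le|\alpha'|\le r$. Polynomials restricted to the unit cube will do. Draw $U$ from the density

$$
\varphi\Big\{1+\sum_{1\le|\alpha|\le r}(\hat m_\alpha-m_\alpha^0)\psi_\alpha\Big\}
$$

if the sum is uniformly at most 1 in absolute value, and from $\varphi$ otherwise. The second case has probability $O(k^{-R'})$ for every $R'$, so $EU^\alpha=m_\alpha+O(k^{-R'})$. Thus $\xi+\sqrt\epsilon\,U$ has the required moments up to $O(k^{-R'})$, and bounded moments of order $r+1$.

Consider the statistic

$$
k_1^{-1/2}\sum_{\text{groups}}\Big(k_2^{-1/2}\sum T_i+\sqrt\epsilon\,U\Big)+\sqrt\epsilon\,\zeta,
$$

where $\zeta$ is an independent standard normal vector. For any Borel set $\mathcal E$, the derivatives of order $j$ of $y\mapsto P(y+\sqrt\epsilon\zeta\in\mathcal E)$ are $O(\epsilon^{-j/2})$. Following Lindeberg's method, replace the $k_1$ summands one at a time by Gaussian vectors and expand to order $r$. The distance to $N(\sqrt{k_1k_2}\,\theta,\Sigma_0+2\epsilon\mathbf I)$ is then

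$$
O\big\{k_1\epsilon^{-(r+1)/2}(k_1^{-(r+1)/2}+k^{-R'})\big\}=O(k^{-R})
$$

for large $r$ and $R'$. Divide by $\sqrt{k_1k_2}$. Since $k_1k_2=k\{1-O(k^{-1/4})\}$, the covariance is a known matrix dominated by the stated one. Independent Gaussian noise makes up the difference. ∎

From now on put $r_n=n^{-1/2-\eta}\asymp h_2^s$, $\delta=n^\eta h_0^s$ and $D=Q-\bar Q$. Given $\bar Q$, write $a_A=E\hat a_A$, $M_{A,u}=E\hat M_{A,u}$ and

$$
M_{A,0}=|A|^{-1}\int z_Az_A^\top f(x)f_0(\bar Q(x)|x)\,dx .
$$

**Lemma 6.2** *Suppose $2s\min(\gamma,1)>p$, $\beta>p/2$, and $\eta$ is small. With overwhelming probability, $|D|_\infty\lesssim\delta$. Given such a $\bar Q$, let $A$ have side $h\in[h_2,h_0]$, let $0<u\le b$, and put $m=n_0|A|$. Then the eigenvalues of $M_{A,0}$ lie between two positive constants, and*

$$
M_{A,u}=M_{A,0}+O(u^\gamma+r_n),\qquad a_A=M_{A,0}D_A+O(h^s), \tag{6}
$$

$$
\hat a_A-a_A=O_*(m^{-1/2}),\qquad\hat M_{A,u}-M_{A,u}=O_*\{(mu)^{-1/2}+(mu)^{-1}\}. \tag{7}
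$$

*In $L^2$ the term $(mu)^{-1}$ may be omitted. If $u\ge n^{6\eta}/(nh^p)$, then with overwhelming probability $\|\bar M-M_{A,u}\|\le n^{-\eta}$, and given such an $\bar M$,*

$$
E\hat N_{A,u}=M_{A,u}^{-1}+O(n^{-1}),\qquad\hat N_{A,u}=M_{A,u}^{-1}+O_*(n^{-\eta}). \tag{8}
$$

**Proof.** By [A2] and [A3], $f_0(\cdot|x)$ is bounded below on a neighbourhood of $Q(x)$ of fixed length. So for bounded $g$ we have $\tau-F_0(g\wedge1|x)=w(x)(Q-g)$, with $w$ between two positive constants.

For a cube of side $h_0$, Lemma 4.1(i) therefore gives $E\hat a_A(z_A^\top\theta)=M_\theta(Q_A-\theta)+O(h_0^s)$, where the eigenvalues of $M_\theta$ lie between two positive constants. The stochastic error is $O_*(n^{\eta/2}h_0^s)$. With overwhelming probability it is at most $\delta$ for all the polynomially many pairs $(A,\theta)$. Comparing the minimizer with the grid point nearest to $Q_A$ gives $|D|_\infty\lesssim\delta$.

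The eigenvalue bounds follow from [A1] and [A3]. For (6), use Lemma 4.1(i), the vanishing moments of $K$, and

$$
\tau-F_0(\bar Q|x)=f_0(\bar Q|x)D+O(\delta^{1+\min(\gamma,1)}).
$$

Here $D=z_A^\top D_A+O(h^s)$ on $A$, because $\bar Q$ is a polynomial there. Moreover $\delta^{1+\min(\gamma,1)}+\ell^\beta\lesssim r_n\lesssim h^s$ for small $\eta$.

Lemma 4.1(ii) and [F2] give (7). When $u\ge n^{6\eta}/(nh^p)$, the matrix error in (7) is $O_*(n^{-2\eta})$. This gives the claim about $\bar M$ and the second part of (8). By independence,

$$
E\hat N_{A,u}=\{\mathbf I-(\mathbf I-\bar M^{-1}M_{A,u})^{J+1}\}M_{A,u}^{-1},
$$

which gives the first part. ∎

**Proof of Theorem 4.2.** Condition on $\bar Q$ and the matrices $\bar M$, on the event of Lemma 6.2. Use one further packet for $V$ and $\lceil n^{\eta/2}\rceil$ packets for estimating variances. The number $k$ of remaining packets satisfies $kn_1/n\to1$. Put $m_1=n_1h_1^p$, $m_2=n_1h_2^p$ and $\bar b=b^\gamma+r_n$.

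*Step 1: exponents.* We claim that for small $\eta$,

$$
\bar b\,h_1^s\lesssim n^{-1/2-2\eta},\qquad\delta\,b'^{\gamma}\lesssim r_n,\qquad\delta\lesssim m_1^{-1/2},\qquad n^\eta m_1^{-1/2}\lesssim m_2^{-1/2}. \tag{9}
$$

It suffices to check strict inequalities between the exponents at $\eta=0$. The last two follow from $h_2\ll h_1\ll h_0$.

Put $y=p/s\in(0,2)$. The first inequality reads $\gamma(1-y/2)>y/\{2(4+y)\}$, which is the second condition in (3). The second reads

$$
\gamma\Big(1-\frac y2\Big)+\gamma\,\frac{4-y}{4+y}>\frac y{2+y}.
$$

By (3), $\gamma>y/2$, so the left side exceeds $y(5-y)/\{2(4+y)\}$. This is at least $y/(2+y)$ because $(2-y)(1+y)\ge0$.

*Step 2: the coarse correction.* Let $V_B=\hat N_{B,b'}\hat a_B$ if this has norm at most $n^\eta m_1^{-1/2}$, and $V_B=0$ otherwise. By (6)–(9), the untruncated vector is $O_*(m_1^{-1/2})$ and has mean $D_B+O(h_1^s)$. Truncation changes the mean by $O(n^{-1})$. Hence the $V_B$ are independent, and

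$$
|V|_\infty\lesssim n^\eta m_1^{-1/2},\qquad|EV-D|_\infty\lesssim h_1^s. \tag{10}
$$

*Step 3: the fine correction.* For a fine cube, (6) and (9) give $a_A=M_{A,b'}D_A+O(r_n)$. Put $\Gamma_A=\mathbf I-(E\hat N_{A,b})M_{A,b'}$, which is $O(\bar b)$. Then

$$
\theta_A:=E(T_A\mid V)=D_A+\Gamma_A(V_A-D_A)+O(r_n).
$$

By (9) and (10),

$$
\theta_A=D_A+\Gamma_A(V_A-EV_A)+O(r_n), \tag{11}
$$

where the last term does not depend on $V$.

Given $V$, (7), (10) and the identity $b'\sqrt{m_1m_2}=n^{5\eta}$ give

$$
\sqrt{m_2}\,(\hat M_{A,b'}-M_{A,b'})V_A=O_*\Big(\frac{n^\eta}{\sqrt{m_1b'}}+\frac{n^\eta}{b'\sqrt{m_1m_2}}\Big)=O_*(n^{-\eta}).
$$

Also $\sqrt{m_2}\,|a_A-M_{A,b'}V_A|\lesssim1$ by (9). With (8) we conclude that, uniformly in the value of $V$,

$$
\sqrt{m_2}\,(T_A-\theta_A)=M_{A,b}^{-1}\sqrt{m_2}\,(\hat a_A-a_A)+O_*(n^{-\eta}).
$$

This vector is $O_*(1)$. Its conditional covariance is $\Sigma_A+O(n^{-\eta})$, where

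$$
\Sigma_A=m_2M_{A,b}^{-1}\mathrm{Cov}(\hat a_A)M_{A,b}^{-1}
$$

does not depend on $V$.

*Step 4: the process.* Define $\hat\Sigma_A$ by substituting $\bar M$ for $M_{A,b}$, and the sample covariance over the variance packets for $\mathrm{Cov}(\hat a_A)$. With overwhelming probability, $\|\hat\Sigma_A-\Sigma_A\|\le n^{-\eta/5}$ for all $A$. Condition on these packets too, on this event. With $\epsilon=1/\log k$, set

$$
\hat\sigma_n^2=\frac n{kn_1}\big(\|\hat\Sigma_A\|+3\epsilon\big)\quad\text{on }A .
$$

Then $1/\log n\lesssim\hat\sigma_n^2\le\bar\sigma^2$ for a constant $\bar\sigma$. If this upper bound fails or some $\bar M$ is singular, the procedure outputs $\hat\sigma_n=\bar\sigma$ and an arbitrary $Z_n$. Under [A5], Lemma 4.1(iii) and (6) give $\Sigma_A=\sigma_P^2(x)\mathbf I+o(1)$ uniformly in $A$ and $x\in A$. This proves the last assertion of the theorem.

Given $V$, apply Lemma 6.1 with $R=2/\eta$ and $\Sigma_0=\hat\Sigma_A$ to the $k$ copies of $\sqrt{m_2}\,T_A$. Divide the result by $\sqrt{m_2}$ and add $\bar Q_A$. This yields independent vectors, one for each fine cube, each within $O(n^{-2})$ of

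$$
N\Big(\bar Q_A+\theta_A,\ \frac{\hat\sigma_n^2}{n|A|}\,\mathbf I\Big).
$$

Take them as the coordinates $|A|^{-1}\int z_A\,dZ_n$. Complete $z_A$ to an orthonormal basis on $A$, and generate the other coordinates as independent centred normal variables with the same variance. By (11), the law of $Z_n$ given $V$ is within $O(n^{-1})$ of

$$
\mathbb W_n\Big(Q+\varrho+\sum_B\zeta_B,\ \hat\sigma_n\Big),\qquad\zeta_B=\sum_{A\subset B}z_A^\top\Gamma_A(V_A-EV_A),
$$

where $\varrho$ does not depend on $V$ and $|\varrho|_\infty\lesssim r_n$.

*Step 5: averaging over $V$.* The functions $\xi_B=\sqrt n\,\zeta_B/\hat\sigma_n$ are independent and centred, and have disjoint supports. By (10),

$$
|\xi_B|_2\le\bar\xi,\qquad\bar\xi\asymp(\log n)^{1/2}n^{3\eta/2}\,\bar b .
$$

Let $\xi_B'$ be independent copies. By Hoeffding's lemma, the $\chi^2$ divergence of the mixture from $\mathbb W_n(Q+\varrho,\hat\sigma_n)$ satisfies

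$$
1+\chi^2=\prod_BE\exp\langle\xi_B,\xi_B'\rangle\le\exp(h_1^{-p}\bar\xi^4/2).
$$

Since $h_1^{-p}\asymp n^2h_1^{4s}$, (9) gives $\chi^2\lesssim n^{-2\eta}\log^2n$. Removing $\varrho$ costs at most $\sqrt n\,|\varrho/\hat\sigma_n|_2\lesssim n^{-\eta}(\log n)^{1/2}$ in total variation. Averaging over the conditioning variables gives $\Delta_n(P)=O(n^{-\eta/2})$. ∎

**Proof of Theorem 4.3.** Write $\Delta=\sup_P\Delta_n(P)$. By adding independent noise to $Z_n$ we may assume $\hat\sigma_n\equiv\bar\sigma$. The *ideal experiment* is the one in which $Z_n$ has exactly the law $\mathbb W_n(Q,\bar\sigma)$. Under any prior, the probability of an event concerning the parameter and $Z_n$ differs from its ideal value by at most $\Delta$.

In Steps 2 and 3 we replace the sample by a batch of size $2n$, which contains $n$ observations with probability tending to one. Throughout, $f=1$, and $\eta>0$ is small.

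Fix a smooth density $f_*$ that is positive on $[0,0.1]$, zero on $[0.2,0.3]$ and equal to a constant $c_*>0$ on $[0.4,1]$. Require its distribution function to satisfy $F_*(1/2)=\tau$ and $F_*(1)<1$. Let $\chi_0$ be smooth, supported in $(0.4,0.6)$ and equal to 1 on $[0.45,0.55]$. Let $\psi\not\equiv0$ be smooth, with $0\le\psi\le1$ and support in $(0,1)^p$. Write $\psi_A$ for its rescaling to a cube $A$.

*Step 1: the case $\beta<p/2$.* Take cubes $A$ of side $h$, with $h^p\asymp n^{-1-3\eta}$, and put $a=n^{-1/2+\eta}\ll h^\beta$. Let $\tilde\psi_A$ be a rescaled smooth function that equals 1 on $A$ and is supported in the concentric cube of side $3h$. For independent uniform signs $\omega_A$, put

$$
u=\sum_A\omega_AI_A,\qquad w=a\sum_A\omega_A\tilde\psi_A .
$$

At every point $Eu=Ew=0$ and $E(uw)=a$. The $H_\beta$ norm of $w$ tends to zero.

Let $\phi_1,\phi_2$ be smooth functions between 0 and $f_*/2$, supported in $(0,0.1)$ and $(0.4,0.45)$ respectively, with a common integral $\iota>0$. Let $\phi_0$ be a smooth probability density on $(0.2,0.3)$.

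Under $P_\omega$, let $f_0=f_*+u(\phi_1-\phi_2)$, so that $Q\equiv1/2$. Let $C$ be drawn from $\phi_0$ with probability $1/2+w(x)$, and be infinite otherwise. Put $S_*=1-F_*(0.2)$. The conditional densities of early failures, censorings and late failures are

$$
f_*+u\phi_1,\qquad(S_*-\iota u)(\tfrac12+w)\phi_0,\qquad(\tfrac12-w)(f_*-u\phi_2).
$$

Their averages over $\omega$ are $f_*$, $(S_*/2-\iota a)\phi_0$ and $f_*/2+a\phi_2$.

Under $P'_\omega$, draw $C$ from $\phi_0$ with the constant probability $\pi'=1/2-\iota a/S_*$, and let it be infinite otherwise. Let $f_0=\tilde f+u(\phi_1-\phi_2)$, where $\tilde f=f_*$ on $[0,0.3]$ and $\tilde f=(f_*/2+a\phi_2)/(1-\pi')$ afterwards. The averaged densities are the same as before. The quantile is now a constant $Q'$ with $1/2-Q'\asymp a$. Both families lie in $\mathcal P$, and for each $\omega$ the ratio of their observed densities is $1+O(a)$.

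Given the design, join two points when their distance in the maximum norm is at most $3h$. Both mixtures factorize over the connected components, and they agree on isolated points. By convexity, a component with $j$ points contributes $O(ja^2)$ to the squared Hellinger distance. The expected total is $O(a^2n^2h^p)=O(n^{-\eta})$.

So the two mixtures are asymptotically indistinguishable. In the ideal experiment $Z_n([0,1]^p)$ separates them, since $a\gg n^{-1/2}$. Hence $2\Delta\ge1-o(1)$.

*Step 2: the case $2s\gamma<p$.* Let $C=\infty$. Take cubes $A$ of side $h_0$ and put $a=n^{-\eta}h_0^s$, so that $a^{1+\gamma}\gg n^{-1/2}$. Let $\chi_1\ge0$ be smooth with compact support, zero on $(-\infty,0]$ and positive on $(0,2/c_*)$. For $\omega_A\in[-1,1]$ and $x\in A$, set

$$
F_0(t|x)=F_*(t)-a\omega_A\psi_A(x)\chi_0(t)+a^{1+\gamma}\chi_1\{(t-\tfrac12)/a\}.
$$

Then $Q=1/2+a\,y(\omega_A\psi_A)$, where $y(\cdot)$ is the inverse of $t\mapsto c_*t+a^\gamma\chi_1(t)$. This inverse vanishes at zero and has uniformly bounded derivatives, so these laws lie in $\mathcal P$. Moreover

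$$
|A|^{-1}\int_AQ=\frac12+\frac{a\omega_A}{c_*}\int\psi-a^{1+\gamma}g(\omega_A)+O(a^{1+2\gamma}),\qquad g(\omega)=\frac1{c_*}\int\chi_1(\omega\psi/c_*).
$$

The function $g$ is zero on $[-1,0]$ and positive on $(0,1]$, so it is not a polynomial. By the Hahn–Banach theorem, for any $r$ there are two probability laws on $[-1,1]$ with the same first $r$ moments and different means of $g$.

Draw the $\omega_A$ independently from one law or the other. The prior means of $\int Q$ differ by order $a^{1+\gamma}$, and its prior standard deviation is $O(ah_0^{p/2})=o(n^{-1/2})$. So the ideal experiment separates the two priors.

By [F3], the likelihood ratios on one cube, relative to $\omega_A=0$, have inner products $\exp(\omega\omega'\varsigma^2)$ with $\varsigma^2\asymp nh_0^pa^2\asymp n^{-2\eta}$. Expanding the exponential shows that the two mixtures on that cube are within $O(\varsigma^r)$ in total variation. The sum over cubes tends to zero when $r$ is large. Again $2\Delta\ge1-o(1)$.

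*Step 3: the case $2s\gamma\ge p$ and $s<s^*$.* The functions $Q-1/2$ below have $H_s$ norm tending to zero, so we may increase $s$ and assume $p/2<s<s^*$. With $\kappa=1-p/(2s)>0$, we then have

$$
\gamma\kappa<\frac p{2(4s+p)},\qquad\text{and hence}\qquad\kappa<\frac s{4s+p}. \tag{12}
$$

*(a) The priors.* Let $C=\infty$. Take the $N_1=h_1^{-p}$ cubes $B$ of side $h_1$, and divide each into $N_2$ cubes $A$ of side $\rho$. In this step put

$$
\rho^s\asymp n^{-1/2+2\eta},\qquad b=\frac{n^{-\eta}}{n\rho^p},\qquad a=n^{-1/2+\eta}b^{-\gamma}.
$$

By (12), $a\ll h_1^s\ll b\ll1$. Also $\rho\ll h_1$. Put $\varsigma^2=nh_1^pa^2$ and $\Lambda=N_1b^{2\gamma}$. For large $n$,

$$
N_1\varsigma^4\asymp(a/h_1^s)^4\to0,\qquad\varsigma^2\Lambda=n^{2\eta},\qquad n^{2\eta}\sqrt{N_1}\le\Lambda\le N_1. \tag{13}
$$

Let $\omega_B$ and $e_A$ be independent uniform signs, and put $e(x)=\sum_Ae_A\psi_A(x)$. Let $\theta=0$ under the null prior, and $\theta=a\sum_B\omega_B\psi_B$ under the alternative. Let $\chi_2$ be smooth and supported in $[-1,1]$, with $\chi_2(y)=y$ for $|y|\le1/2$. Set

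$$
F_0(t|x)=F_*(t)-\theta(x)\chi_0(t)+b^{1+\gamma}e(x)\chi_2\{(t-\tfrac12)/b\}.
$$

Since $a\ll b$,

$$
Q=\frac12+\frac{\theta}{c_*+b^\gamma e}.
$$

The $H_s$ norm of $Q-1/2$ is $O(ah_1^{-s}+ab^\gamma\rho^{-s})=o(1)$, and the $H_\gamma$ norm of $f_0(\cdot|x)$ is bounded. So these laws lie in $\mathcal P$.

If $\gamma=1$ and $p\ge6$, then $2s^*-p=(\sqrt{41}-5)p/8>1$. Taking $s$ close to $s^*$ gives $b\ll\rho$ and $a\ll h_1$. In that case $f_0$ is jointly Lipschitz with a bounded constant.

*(b) The posterior.* The two perturbations of the density have disjoint supports in $t$. Each sign therefore affects the Poisson intensity on its own region, and the signs are independent given the data. They remain so given $\mathcal F$, the $\sigma$-field generated by the data and $Z_n$.

Let $\bar e_A$ be the posterior mean of $e_A$. It is the same function of the data under both priors. Let $\bar\omega_B$ be the posterior mean of $\omega_B$ under the alternative. The second moment of the posterior mean of a uniform sign is at most the squared Hellinger distance between the two conditional laws. So [F3] gives

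$$
E\bar e_A^2\lesssim n\rho^pb^{1+2\gamma}=n^{-\eta}b^{2\gamma},\qquad E\bar\omega_B^2\lesssim\varsigma^2. \tag{14}
$$

Given $e$, the $\chi^2$ divergence between the two laws of the data is $\{\cosh O(\varsigma^2)\}^{N_1}-1$. This tends to zero by (13). Hence the laws $P_0$ and $P_1$ induced on $\mathcal F$ by the two priors are within $o(1)$ in total variation.

Let $s_A\in\{-1,1\}$ be the sign of $Z_n(A)-|A|/2$, and define

$$
\Xi_B=N_2^{-1/2}\sum_{A\subset B}e_As_A,\qquad U_B=N_2^{-1/2}\sum_{A\subset B}\bar e_As_A,\qquad\mathcal E=\{|U|^2>n^{-\eta/2}\Lambda\},
$$

where $|U|^2=\sum_BU_B^2$. The event $\mathcal E$ belongs to $\mathcal F$.

*(c) A quadratic statistic under the null.* Let $T_0=\sum_B\Xi_B^2-N_1$. In the ideal experiment the $e_As_A$ are independent uniform signs. So $T_0$ has mean zero and variance at most $2N_1$. By (13),

$$
P_0(T_0>n^{-\eta}\Lambda)\le\Delta+o(1).
$$

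In the actual experiment, given $\mathcal F$, the differences $\Xi_B-U_B$ are independent and centred, with bounded fourth moments. Therefore

$$
E(T_0\mid\mathcal F)=|U|^2-N_2^{-1}\sum_A\bar e_A^2,\qquad\mathrm{Var}(T_0\mid\mathcal F)\lesssim N_1+|U|^2 .
$$

By (14), the subtracted term is $O_P(n^{-\eta}\Lambda)$. On $\mathcal E$ we have $|U|^2\ge n^{3\eta/2}\sqrt{N_1}$. Chebyshev's inequality then gives $P_0(\mathcal E,\ T_0\le n^{-\eta}\Lambda)\to0$. Thus

$$
P_0(\mathcal E)\le\Delta+o(1). \tag{15}
$$

*(d) A linear statistic under the alternative.* Let $T_1=\sum_B\omega_B\Xi_B$. In the ideal experiment, given $\omega$, the variables $\omega_Be_As_A$ with $A\subset B$ are independent. Their means are $\Phi(\mu_+)-\Phi(\mu_-)$, where $\Phi$ is the normal distribution function and

$$
\mu_\pm=\frac{a\sqrt{n|A|}}{\bar\sigma|A|}\int_A\frac{\psi_B}{c_*\pm b^\gamma\psi_A}=O(\varsigma)=o(1).
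$$

These means do not depend on $\omega$. They are at most $-c\,ab^\gamma\sqrt{n|A|}\,|A|^{-1}\int\psi_A\psi_B$. The average of $|A|^{-1}\int\psi_A\psi_B$ over $A\subset B$ tends to $(\int\psi)^2>0$.

So in the ideal experiment $ET_1\le-cN_1\varsigma b^\gamma=-cn^\eta\sqrt{N_1}$ and $\mathrm{Var}\,T_1\le N_1$. It follows that

$$
P_1(|T_1|<n^{7\eta/8}\sqrt{N_1})\le\Delta+o(1).
$$

In the actual experiment,

$$
E(T_1\mid\mathcal F)=\sum_B\bar\omega_BU_B,\qquad\mathrm{Var}(T_1\mid\mathcal F)\le N_1+|U|^2 .
$$

On $\mathcal E^c$ the conditional variance is at most $2N_1$. By Cauchy–Schwarz, (13) and (14), the conditional mean there is

$$
O_P\big(\varsigma\sqrt{N_1}\,n^{-\eta/4}\sqrt\Lambda\big)=O_P\big(n^{3\eta/4}\sqrt{N_1}\big).
$$

Hence $P_1(\mathcal E^c,\ |T_1|\ge n^{7\eta/8}\sqrt{N_1})\to0$, and

$$
P_1(\mathcal E^c)\le\Delta+o(1). \tag{16}
$$

By (b), $P_0(\mathcal E)+P_1(\mathcal E^c)\to1$. Together with (15) and (16), this gives $2\Delta\ge1-o(1)$. ∎

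**Proof of Proposition 4.4.** Choose a bounded number of dyadic sides $h_0=\rho_0>\rho_1>\dots>\rho_q=h_2$, with $\rho_1\asymp n^{-2\eta}h_0$ and $\rho_{j-1}/\rho_j\lesssim n^{2\eta}$. Put $m_j=n\rho_j^p$ and $b_j=n^{6\eta}/m_j$. Condition on $\bar Q$ and the matrices $\bar M$ as before.

At level $j$ use a fresh packet whose main batch has size $n/(2q)$. On cubes $A$ of side $\rho_j$, define

$$
V^j=z_A^\top\hat N_{A,b_j}\Big(\hat a_A-\sum_{1\le i<j}\hat M_{A,b_i}V^i_A\Big),\qquad\hat Q=\bar Q+\sum_{j=1}^qV^j .
$$

*Step 1: bias.* Let $\varepsilon_j=|D-\sum_{i\le j}EV^i|_\infty$, so that $\varepsilon_0\lesssim n^\eta\rho_0^s$. By (8), $\sum_{i\le j}M_{A,b_i}EV_A^i=a_A+O(n^{-1})$. Then (6) gives

$$
\varepsilon_j\lesssim\rho_j^s+\sum_{i=1}^j(b_i^\gamma+r_n)(\varepsilon_i+\varepsilon_{i-1}).
$$

The function $h\mapsto h^s(nh^p)^{-\gamma}$ is monotone. At $\eta=0$ its values at $h_0$ and $h_2$ have orders $n^{-(1+2\gamma)s/(2s+p)}$ and $n^{-1/2-\gamma(1-p/(2s))}$. Both are $\ll n^{-1/2}$. Therefore $n^\eta b_i^\gamma\rho_{i-1}^s\lesssim r_n$ for all $i$ when $\eta$ is small. Induction gives $\varepsilon_j\lesssim\rho_j^s$ for $j\ge1$, so $\varepsilon_q\lesssim r_n$.

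*Step 2: variance.* Given the earlier levels, the $L^2$ form of (7) bounds the second moment of $V_A^j$ by a multiple of

$$
\delta^2+m_j^{-1}+\sum_{i<j}|V_A^i|^2\{1+(m_jb_i)^{-1}\}.
$$

We have $\delta^2\lesssim1/m_1$ and $m_ib_i\ge1$. By induction, $E|V_A^j|^2\lesssim1/m_j$.

The cubes at level $j$ are conditionally independent. So the expected conditional variance of $\int wV^j$ is at most a multiple of $\sum_A|A|^2|w_A|^2/m_j\le|w|_2^2/n$. Its conditional mean is a constant minus $\sum_{i<j}\int w_iV^i$, for nonrandom functions $w_i$ with $|w_i|_2\lesssim|w|_2$. A second induction gives $\mathrm{Var}\int wV^j\lesssim|w|_2^2/n$ for every $w$. With Step 1, this proves the proposition. ∎

## REFERENCES

- Aalen, O. O. (1980). A model for nonparametric regression analysis of counting processes. *Lecture Notes in Statistics* **2**, 1–25.
- Aronow, P. M. and Lopatto, P. (2026). Nearly-minimax variance estimation under rough random design. arXiv:2607.13170.
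- Belloni, A., Chernozhukov, V., Chetverikov, D. and Fernández-Val, I. (2019). Conditional quantile processes based on series or many regressors. *Journal of Econometrics* **213**, 4–29.
- Brown, L. D. and Low, M. G. (1996). Asymptotic equivalence of nonparametric regression and white noise. *The Annals of Statistics* **24**, 2384–2398.
- Cai, T. T. and Zhou, H. H. (2009). Asymptotic equivalence and adaptive estimation for robust nonparametric regression. *The Annals of Statistics* **37**, 3204–3235.
- Carter, A. V. (2007). Asymptotic approximation of nonparametric regression experiments with unknown variances. *The Annals of Statistics* **35**, 1644–1673.
- Chaudhuri, P. (1991). Nonparametric estimates of regression quantiles and their local Bahadur representation. *The Annals of Statistics* **19**, 760–777.
- Chaudhuri, P., Doksum, K. and Samarov, A. (1997). On average derivative quantile regression. *The Annals of Statistics* **25**, 715–744.
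- Dabrowska, D. M. (1992). Nonparametric quantile regression with censored data. *Sankhyā Ser. A* **54**, 252–259.
- Efron, B. (1967). The two sample problem with censored data. *Proceedings of the Fifth Berkeley Symposium* **4**, 831–853.
- Grama, I. and Nussbaum, M. (2002). Asymptotic equivalence for nonparametric regression. *Mathematical Methods of Statistics* **11**, 1–36.
- Guerre, E. and Sabbah, C. (2012). Uniform bias study and Bahadur representation for local polynomial estimators of the conditional quantile function. *Econometric Theory* **28**, 87–129.
- Hou, Y. and Li, Z. (2026). Minimax rates for pointwise CATE estimation: the role of design smoothness. arXiv:2610.18623.
- Ingster, Yu. I. (1993). Asymptotically minimax hypothesis testing for nonparametric alternatives, I–III. *Mathematical Methods of Statistics* **2**.
- Jirak, M., Meister, A. and Rohde, A. (2026). Asymptotic equivalence for nonparametric additive regression. arXiv:2602.10274.
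- Kong, E., Linton, O. and Xia, Y. (2010). Uniform Bahadur representation for local polynomial estimates of M-regression and its application to the additive model. *Econometric Theory* **26**, 1529–1564.
- Kong, E., Linton, O. and Xia, Y. (2011). Global Bahadur representation for nonparametric censored regression quantiles and its applications. cemmap working paper CWP33/11.
- Last, G. and Penrose, M. (2017). *Lectures on the Poisson Process*. Cambridge University Press.
- Lepski, O., Nemirovski, A. and Spokoiny, V. (1999). On estimation of the $L_r$ norm of a regression function. *Probability Theory and Related Fields* **113**, 221–253.
- Mammen, E., Van Keilegom, I. and Yu, K. (2019). Expansion for moments of regression quantiles with applications to nonparametric testing. *Bernoulli* **25**, 793–827.
- McCullagh, P. (1987). *Tensor Methods in Statistics*. Chapman and Hall.
- Powell, J. L. (1984). Least absolute deviations estimation for the censored regression model. *Journal of Econometrics* **25**, 303–325.
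- Reiß, M. (2008). Asymptotic equivalence for nonparametric regression with multivariate and random design. *The Annals of Statistics* **36**, 1957–1982.
- Robins, J., Li, L., Tchetgen, E. and van der Vaart, A. (2008). Higher order influence functions and minimax estimation of nonlinear functionals. *IMS Collections* **2**, 335–421.
- Robins, J., Tchetgen Tchetgen, E., Li, L. and van der Vaart, A. (2009). Semiparametric minimax rates. *Electronic Journal of Statistics* **3**, 1305–1321.
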